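\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Once}{\mathsf{Once}}
\newcommand{\Hist}{\mathsf{Hist}}
\newcommand{\Since}{\mathbin{\mathsf{Since}}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Two-Tap Monitors: the Small-Signal Frequency Response of Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can a temporal logic formula make a frequency irrelevant, and how much does its monitor lose when a band is removed?
Basnet and Abbas approached this problem with fitted Volterra series, for bounded past Signal Temporal Logic whose atoms are linear sensors.
We solve it for arbitrarily nested formulas, including Since.
For Gaussian signals with positive spectral density and smooth measurements, we prove that the derivative of the robustness is almost surely a filter with at most two taps.
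This gives each formula a transfer function $W$ with finitely many coefficients.
Behind a linear filter with Gaussian noise, the least mean-square monitoring error is at most the $W$-weighted lost energy, with equality to first order as the loss vanishes.
For averaging sensors, both $\sqrt W$ and the worst-case gain agree, up to formula-dependent constants, with the largest response in a subset of the sensors.
Temporal operators therefore create no cut-off frequency for such sensors.
With one sensor and no negation, they attenuate by at most 3\,dB on average over frequency, and this is sharp.
For one-sensor formulas we also derive asymptotically optimal linear compression filters.
\end{abstract}

\section{Introduction: What a Monitor Needs to Receive}

A runtime monitor usually sits at the end of a chain of filters and codecs.
The designer of that chain needs to know what it costs, in monitoring accuracy, to give up a frequency band.
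For a linear system the transfer function gives the answer.
A temporal logic monitor is a nest of maxima and minima, and has no obvious transfer function.

Basnet and Abbas~\cite{BA} posed this problem.
They modeled atoms as linear measurements, fitted Volterra series to the logical operations, and read a cut-off from the first few Generalized Frequency Response Functions (GFRFs).
Their procedure does not bound the error caused by that cut-off.
They left open the computation for Since and the design of optimal monitoring-safe filters.

We work with the derivative of the monitor, which turns out to be very simple.
Take the formula $\Once_{[0,2]}\Hist_{[0,2]}p$, and let the measured signal be $y(t)=\cos(t+2)$.
The robustness at time $0$ is the highest level that $y$ sustains for two time units inside $[-4,0]$.
That level is $\cos 1$, sustained on $[-3,-1]$.
A small perturbation $h$ of $y$ changes it, to first order, by
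\[
\tfrac12h(-3)+\tfrac12h(-1).
\]
This is a filter with two taps.
Each temporal operator adds a quantified time variable, so one might expect the number of taps to grow with the depth of the formula.
We prove that it never exceeds two.
A two-tap filter can have notches, but it cannot roll off.
So although a long temporal window resembles a moving average, it does not protect the monitor from high frequencies as a moving average would.

Our contributions are the following.
The probabilistic statements concern the Gaussian signal models of Section~\ref{sec:models}, which have positive spectral density and smooth measurements.
\begin{itemize}
\item Every formula is almost surely a two-tap filter to first order (Thm.~\ref{thm:taps}).
\item The mean squared response $W$ of this filter bounds the monitoring error caused by any linear Gaussian front end. It gives that error exactly to first order in the lost energy (Thm.~\ref{thm:cost}). It also sums the Wiener GFRFs of all orders (Prop.~\ref{prop:sum}).
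\item We characterize the perturbations that a formula ignores on \emph{all} bounded continuous signals, and determine its worst-case gain up to a constant (Thm.~\ref{thm:which}). The relevant frequencies are those passed by a certain subset of its sensors.
\item For formulas with one sensor, we find the worst-case gain exactly and, in the absence of negation, prove a sharp 3\,dB bound (Thm.~\ref{thm:one}). For one-sensor formulas we also obtain asymptotically optimal linear front ends under a bandwidth or rate budget (Cor.~\ref{cor:design}).
\end{itemize}
Errors are measured on the robustness value.
Asymptotic statements keep the formula and the model fixed, and unspecified constants may depend on both.

\paragraph{Related Work.}
The closest work is~\cite{BA}, whose logic we use.
It builds on Signal Temporal Logic (STL)~\cite{MN} and its robust semantics~\cite{FP}.
The logics of~\cite{TFL,S2TL} state requirements about spectra, whereas we ask what an ordinary formula does to a spectrum.
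In~\cite{RBNG}, temporal operators are written as convolutions over a semiring, without a response in the Fourier sense.

Critical times and gradients of robustness are used in falsification and learning~\cite{AF,LAP}.
For sampled signals the robustness is a min--max of finitely many numbers, so its derivative is generically one tap.
The example above shows that this fails in continuous time.
The derivative of a single maximum is classical~\cite{Danskin}.
Rivera~\cite[Lemma 2.4]{Rivera} shows that the threshold of a topological event has a one-point derivative, and inserts it into a Gaussian variance inequality.
His events are invariant under all isotopies.
A timed formula is invariant only under deformations that respect its window lengths, and this produces the second tap.
Our use of such deformations is in the spirit of the region construction~\cite{AD}.

The best linear approximation of a discrete selection filter is described by its sample selection probabilities~\cite{Mallows,PL}.
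The formula for $H_1$ in Prop.~\ref{prop:sum} is an analogue.
Weighting small errors by a mean squared derivative is the principle of functional quantization~\cite{MGV}, and reverse water-filling is classical~\cite{Berger}.
Our task is to identify that derivative for temporal logic, and to justify the linearization even when the lost energy moves to arbitrarily high frequencies.

\section{Preliminaries: Bounded-Bandwidth STL and Gaussian Signals}

\textit{Terminology.}
A \emph{signal} is a bounded continuous function $\R\to\R$, and $\|\cdot\|$ is the sup norm.
A \emph{kernel} $g$ is a finite signed measure on $\R$, written as if it had a density.
Thus the integrable kernels of~\cite{BA} and Dirac's $\delta$ are both allowed.
We put
\[
\langle g,x\rangle=\int g(s)x(s)\,ds,\qquad (g\star x)(t)=\langle g(\cdot-t),x\rangle,\qquad \hat g(\omega)=\int g(s)e^{i\omega s}ds .
\]
The \emph{sensors} are non-zero kernels $f_1,\dots,f_m$.
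We write $F_j=\hat f_j$ and $\Phi=\max_j|F_j|$.
The measurement of $x$ is $Mx=(f_1\star x,\dots,f_m\star x)$.
A sensor is \emph{averaging} if it is non-negative and either compactly supported or Gaussian.

\subsection{The Logic and its Robust Semantics}
\label{sec:logic}

Formulas are given by
\[
\varphi::=p_j\mid\neg\varphi\mid\varphi_1\vee\varphi_2\mid\varphi_1\wedge\varphi_2\mid\Once_{[a,b]}\varphi\mid\Hist_{[a,b]}\varphi\mid\varphi_1\Since_{[a,b]}\varphi_2
\]
with real $0\le a\le b$.
As in the frequency analysis of~\cite{BA}, the constant True is excluded.
For a continuous measurement $y$, the robustness $r_\varphi$ is defined by $r_{p_j}=y_j$, $r_{\neg\varphi}=-r_\varphi$, $r_{\varphi_1\vee\varphi_2}=\max(r_{\varphi_1},r_{\varphi_2})$, and
\begin{align*}
r_{\Once_{[a,b]}\varphi}(t)&=\max_{u\in[t-b,t-a]}r_\varphi(u),\\
r_{\varphi_1\Since_{[a,b]}\varphi_2}(t)&=\sup_{u\in[t-b,t-a]}\min\Big\{r_{\varphi_2}(u),\inf_{(u,t]}r_{\varphi_1}\Big\}.
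\end{align*}
The operations $\wedge$ and $\Hist$ are the duals of $\vee$ and $\Once$ under negation.
The monitor is the operator $\rho_\varphi$ that maps $x$ to the function $r_\varphi$ computed from $y=Mx$.

The \emph{closed Since} is obtained by replacing $(u,t]$ with $[u,t]$.
On continuous arguments, Since equals the closed Since if $a>0$, and equals the disjunction of $\varphi_2$ with the closed Since if $a=0$.
By induction, every $r_\varphi$ is continuous.

Define finite sets of \emph{offsets} $\Theta_\varphi$ as follows.
An atom has $\Theta=\{0\}$.
A Boolean operation takes the union $U$ of the sets of its arguments, and a temporal operation with interval $[a,b]$ takes $U+\{0,a,b\}$.
Let $T_\varphi=\max\Theta_\varphi$.

From now on $\varphi$ is fixed and we drop it from $\rho$, $\Theta$ and $T$.
Put
\[
\Delta=\Theta-\Theta,\qquad J=[-T-1,1],\qquad G(y)=r_\varphi(0).
\]
The functional $G$ depends only on $y|_{[-T,0]}$.
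It is $1$-Lipschitz for the sup norm and positively homogeneous.
We write $C^k$ for $C^k(J,\R^m)$, with $\|h\|_{C^1}=\|h\|+\|\dot h\|$.
Let $V$ be the closure in $C^0$ of the measurements of all signals.

\subsection{Signal Models}
\label{sec:models}

\begin{definition}[Signal model]
A \emph{model} is a random input $x=x_0+\xi$, where $x_0$ is a signal with $Mx_0\in C^2$, and $\xi$ is a centered stationary Gaussian process with $\E\,\xi(t)\xi(0)=\int e^{i\omega t}S(\omega)d\omega$.
We require
\begin{equation}\label{eq:model}
S>0\ \text{ a.e.},\qquad\int(1+\omega^2)^4\,\Phi^2S\,d\omega<\infty .
\end{equation}
\end{definition}
The nominal signal $x_0$ may be zero, and $\xi$ may be arbitrarily weak.
For Gaussian sensors the integral condition is automatic.
Any sensors admit a model, for example $x_0=0$ and $S=e^{-\omega^2}$.
For a random input, $\rho(x)(0)$ means $G(Mx)$.

We use four standard facts; see~\cite{Bogachev} for the first three.
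Let $e$ be centered, stationary and Gaussian with spectral density $D\le S$.
Take an orthonormal basis $(\psi_n)$ of the real space of Hermitian functions in $L^2(D\,d\omega)$, and define the signals $e_n(t)=\int e^{i\omega t}\overline{\psi_n}D\,d\omega$.
\begin{description}
\item[(G1)] We have $Me=\sum_n\chi_nMe_n$ with independent standard normal $\chi_n$.
By~\eqref{eq:model} and Sobolev embedding, the series converges almost surely in $C^2$, and
$\E\|Me\|_{C^1}^2\le C\int(1+\omega^2)^2\Phi^2D$ with $C$ depending only on $J$ and $m$.
Parseval's identity gives $\sum_n\langle g,e_n\rangle^2=\int|\hat g|^2D$ for every kernel $g$.
\item[(G2)] Translation by a finite linear combination of the $Me_n$ preserves the null sets of the law of $Me$ (Cameron--Martin).
The support of this law in $C^0$ is the closed span of the $Me_n$.
\item[(G3)] If $Q$ is Lipschitz on $C^0$, then $\Var Q(Me)\le\sum_n\E(\partial Q/\partial\chi_n)^2$ (Poincar\'e).
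\item[(G4)] Let $X$ be an $\R^d$-valued process with $C^1$ paths on a compact interval, such that the $X(t)$ have uniformly bounded densities.
If $d=1$, then almost surely $X$ and $\dot X$ have no common zero.
If $d=2$, then almost surely $X$ has no zero (Bulinskaya; \cite[Props.~1.20 and 6.11]{AW}).
\end{description}
For $e=\xi$, the closed span in (G2) is all of $V$.
Indeed, a continuous linear functional on $C^0$ acts on measurements as $Mx\mapsto\langle g,x\rangle$ for some kernel $g$.
If it vanishes on every $Me_n$, then $\int|\hat g|^2S=0$, so $g=0$.
Hence in every model the law of $Mx$ has support $V$.

\subsection{Front Ends}

Suppose that $x$ passes through a linear time-invariant filter with response $L$, not necessarily causal, and that independent stationary Gaussian noise of density $N$ is added.
The receiver knows the model and sees the whole output.
Its Wiener estimate $z$ of $\xi$ leaves an error $e=\xi-z$, which is independent of the output and has density
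\[
D=\frac{SN}{|L|^2S+N}\qquad(D=S\text{ where }L=N=0).
\]
Removing a band $B$, for instance, gives $D=S\mathbf 1_B$.

We therefore call any even measurable $D$ with $0\le D\le S$ a \emph{front end}.
We write $\xi=z+e$, with independent Gaussian parts of densities $S-D$ and $D$, and set
\[
\err(D)=\E\Var\big(\rho(x)(0)\mid z\big),\qquad\eta(D)=\int\Phi^2D\,d\omega .
\]
Here $\err(D)$ is the least mean-square error of \emph{any} decoder, linear or not, that estimates the robustness.
The quantity $\eta(D)$ measures the lost energy as seen by the sensors.

\section{Monitors Are Locally Two-Tap Filters}

The following structural theorem is the basis of the paper.

\begin{theorem}[Two taps]\label{thm:taps}
For every formula and every model, there is almost surely a kernel
\begin{equation}\label{eq:g}
g_x=\lambda\sigma f_j(\cdot-t)+(1-\lambda)\sigma'f_{j'}(\cdot-t-c),
\end{equation}
with $\lambda\in[0,1]$, $\sigma,\sigma'\in\{\pm1\}$, $c\in\Delta$ and $t,t+c\in[-T,0]$, such that
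\[
\rho(x+e)(0)=\rho(x)(0)+\langle g_x,e\rangle+O\big(\|Me\|_{C^1}^2\big)\qquad\text{as }\|Me\|_{C^1}\to0 .
\]
The implied constant depends on $x$.
Moreover, $\langle g_x,e\rangle$ is the derivative of $u\mapsto\rho(x+ue)(0)$ at $u=0$ for every signal $e$.
\end{theorem}

No independence between the sensors is assumed.
One may be a shift or a linear combination of others, so ties cannot be dismissed as non-generic.
We first show that the robustness is always certified by two taps.
We then show that almost surely all certificates give the same kernel, and that they are stable.

A \emph{literal} is a pair $\alpha=(\sigma,j)$, and $y_\alpha=\sigma y_j$.
A \emph{tap} is a literal together with a time in $[-T,0]$.

\begin{definition}[Witness]
A \emph{witness} of $y\in C^1$ consists of taps $(\alpha,t)$ and $(\alpha',t+c)$ with $c\in\Delta$, and a weight $\lambda\in[0,1]$, such that
\[
y_\alpha(t)=y_{\alpha'}(t+c)=G(y)
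\]
and one of the following holds:
\begin{itemize}
\item it is \emph{pinned}: $\alpha=\alpha'$, $c=0$ and $-t\in\Theta$;
\item it is \emph{balanced}: $\lambda\dot y_\alpha(t)+(1-\lambda)\dot y_{\alpha'}(t+c)=0$.
\end{itemize}
The \emph{type} of the witness $w$ is $(\alpha,\alpha',c)$.
Its kernel is~\eqref{eq:g}, and its functional is $\mu_w(h)=\lambda h_\alpha(t)+(1-\lambda)h_{\alpha'}(t+c)$.
\end{definition}
The two taps may coincide.
Two witnesses have the same kernel exactly when their functionals agree on $V$.
The parameters range over a compact set, and the conditions are closed under $C^1$ convergence of $y$.
So a witness can be chosen as a Borel function of $y$, for example the lexicographically first, once we know that one exists.

\begin{lemma}\label{lem:exist}
Every $y\in C^1$ has a witness.
\end{lemma}
\begin{proof}
By Section~\ref{sec:logic} we may assume that $\varphi$ uses only $\neg$, $\vee$, $\Once$ and the closed Since.
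This rewriting leaves $\Theta$ unchanged.
Suppose that $y$ has no balanced witness, and put $s=G(y)$.
Negating both literals shows that there is no balanced pair of taps with value $-s$ either.

Say that $r$ \emph{crosses $\ell$ at $t$ in direction} $d\in\{\pm1\}$ if $r(u)-\ell$ has the sign of $d\,(u-t)$ for all $u$ near $t$.
We prove the following by induction on subformulas $\psi$.

\textit{Claim.} If $t\in[-T+T_\psi,0]$ and $r_\psi(t)=\ell\in\{s,-s\}$, then there is a tap $(\alpha,t-c)$ with $c\in\Theta_\psi$, value $y_\alpha(t-c)=\ell$ and non-zero slope $\dot y_\alpha(t-c)$. Moreover, $r_\psi$ crosses $\ell$ at $t$ in the direction of that slope.

\textbf{Base case.}
For an atom, a zero slope would give a balanced pair with two equal taps.
So the slope is non-zero and the Claim holds.

\textbf{Inductive cases.}
For negation, negate the literal.
The other three operations are treated together, with $a=b=0$ for $\vee$.
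Let $r_1,r_2$ be the robustness functions of the arguments, with $r_1=r_2$ for $\Once$.
Put
\[
A=\{t-b,\ t-a,\ t\},\qquad Z=\{u\in[t-b,t]:r_1(u)=\ell\text{ or }r_2(u)=\ell\}.
\]
By induction, each $r_i$ crosses $\ell$ wherever it equals $\ell$ in $[t-b,t]$.
Hence $Z$ is finite.

Consider two of these crossings that occur at the same point, or that both occur in $A$.
The times of their taps differ by an element of $\Theta_\psi-\Theta_\psi\subseteq\Delta$.
If their directions were opposite, some $\lambda\in(0,1)$ would balance the two slopes, which is excluded.
So each $u\in Z$ has a single direction $d(u)$, and the points of $A\cap Z$ share a direction $d$.
Put $d=0$ if $A\cap Z$ is empty.

Choose a smooth function $v$ that equals $d(u)$ at each $u\in Z$ and equals $d$ on $A$.
For small $|\varepsilon|$, the time warp $\tau_\varepsilon(u)=u+\varepsilon v(u)$ is increasing on $[t-b,t]$, and it translates $A$ by $\varepsilon d$.
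Therefore $r_\psi(t+\varepsilon d)$ is the result of applying the operation at time $t$ to $r_1\circ\tau_\varepsilon$ and $r_2\circ\tau_\varepsilon$.

For all small $\varepsilon>0$ and all $u\in[t-b,t]$,
\[
r_i(u)\ge\ell\ \Longrightarrow\ r_i(\tau_\varepsilon(u))>\ell .
\]
Near a crossing of $r_i$, this holds because the warp moves points toward the side where $r_i>\ell$.
On the rest of $\{r_i\ge\ell\}$, it holds because $r_i-\ell$ has a positive lower bound.
All maxima and minima in the three operations are attained.
Hence $r_\psi(t)\ge\ell$ implies $r_\psi(t+\varepsilon d)>\ell$.
The symmetric argument with $\tau_{-\varepsilon}$ gives $r_\psi(t-\varepsilon d)<\ell$.

It follows that $d\ne0$ and that $r_\psi$ crosses $\ell$ at $t$ in direction $d$.
The tap of any crossing in $A\cap Z$ has its offset from $t$ in $\Theta_\psi$.
This proves the Claim.
Applied to $\psi=\varphi$ and $t=0$, it gives a pinned witness.
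\qed
\end{proof}

The next lemma is an envelope theorem with no non-degeneracy assumption.
Its last step is a classical argument about projections of planar sets~\cite[Ch.~IX]{Saks}.

\begin{lemma}\label{lem:envelope}
Let $y,h\in C^1$ and $q(u)=G(y+uh)$.
For almost every $u\in\R$, every witness $w$ of $y+uh$ satisfies $\mu_w(h)=q'(u)$.
\end{lemma}
\begin{proof}
The function $q$ is Lipschitz, so it is differentiable almost everywhere.
Fix one of the finitely many possible pinned taps $(\alpha,t)$.
On the set of $u$ for which it is a witness, $q(u)=y_\alpha(t)+uh_\alpha(t)$.
Thus $q'=h_\alpha(t)$ almost everywhere on that set.

Now fix a type $(\alpha,\alpha',c)$.
Let $E$ be the set of pairs $(u,t)$ such that $q'(u)$ exists and $y+uh$ has a balanced witness $w$ of this type, with first tap at $t$, for which $\mu_w(h)\ne q'(u)$.
We must show that the projection of $E$ to the $u$-axis is null.

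Take $(u,t)\in E$, with witness $w$ of weight $\lambda$.
The $C^1$ function
\[
(u_1,t_1)\mapsto\lambda(y+u_1h)_\alpha(t_1)+(1-\lambda)(y+u_1h)_{\alpha'}(t_1+c)
\]
equals $q(u_1)$ on all of $E$, because both taps have that value there.
Its gradient at $(u,t)$ is $(\mu_w(h),0)$.
So as $(u_1,t_1)\to(u,t)$ within $E$,
\[
\big(q'(u)-\mu_w(h)\big)(u_1-u)=o\big(|u_1-u|+|t_1-t|\big),
\]
and therefore
\begin{equation}\label{eq:flat}
u_1-u=o(|t_1-t|).
\end{equation}

Let $E_n$ consist of those $(u,t)\in E$ for which $|u_1-u|\le|t_1-t|$ at all points of $E$ within distance $1/n$.
By~\eqref{eq:flat}, these sets cover $E$.
Cut each $E_n$ into countably many pieces of diameter less than $1/n$.
Each piece lies on the graph $u=\phi(t)$ of a $1$-Lipschitz function $\phi:\R\to\R$.
By~\eqref{eq:flat}, $\phi'(t)=0$ at every non-isolated point of the piece where $\phi'$ exists.
A Lipschitz function maps null sets, and also the set where its derivative vanishes, to null sets.
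So each piece has a null projection.
\qed
\end{proof}

Call $y\in V\cap C^2$ \emph{regular} if all its witnesses have the same kernel and, for every $j$, the functions $\dot y_j$ and $\ddot y_j$ have no common zero.
We then write $\mu_y$ for the common functional on $V$.

\begin{lemma}\label{lem:regular}
In every model, $y=Mx$ is almost surely regular.
\end{lemma}
\begin{proof}
Take the signals $e_n$ associated with $\xi$.
Let $B_n\subset C^2$ be the set of functions having two witnesses whose functionals disagree on $Me_n$.
It is a countable union of closed sets.
By Lemma~\ref{lem:envelope}, it meets every line parallel to $Me_n$ in a null set.
Fubini's theorem gives $\Prob(y+uMe_n\in B_n)=0$ for almost every $u$, and then (G2) gives $\Prob(y\in B_n)=0$.
The $Me_n$ span a dense subspace of $V$, so almost surely all witnesses have the same kernel.

The second condition follows from (G4), since $\dot y_j(t)$ is normal with constant variance $\int\omega^2|F_j|^2S>0$.
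\qed
\end{proof}

\begin{lemma}\label{lem:stable}
For regular $y$ there is an integer $K$ with the following property.
If $h\in V\cap C^1$ has $\varepsilon=\|h\|_{C^1}\le1/K$, and $w$ is any witness of $y+h$, then
\begin{align}
|G(y+h)-G(y)-\mu_y(h)|&\le K\varepsilon^2,\label{eq:second}\\
|\mu_w(\tilde h)-\mu_y(\tilde h)|&\le K\varepsilon\|\tilde h\|_{C^1}\qquad\text{for all }\tilde h\in V\cap C^1.\label{eq:move}
\end{align}
\end{lemma}
\begin{proof}
Otherwise there are $h_n$ and $w_n$ violating the statement with $K=n$.
Put $\varepsilon_n=\|h_n\|_{C^1}\to0$.
Pass to a subsequence along which the type $(\alpha,\alpha',c)$ is fixed, the witnesses are all pinned or all balanced, and $(t_n,\lambda_n)\to(t,\lambda)$.
The limit is a witness of $y$, so its functional is $\mu_y$.

In the pinned case $t_n=t$ eventually, and both left-hand sides vanish.
In the balanced case, let $p=\dot y_\alpha(t)$ and $p'=\dot y_{\alpha'}(t+c)$.

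$\bullet$ Suppose $p\ne p'$.
The function $y_\alpha-y_{\alpha'}(\cdot+c)$ has a simple zero at $t$ and is $O(\varepsilon_n)$ at $t_n$.
So $t_n-t=O(\varepsilon_n)$.
Subtracting the two balance equations gives $(\lambda_n-\lambda)(p-p')=O(\varepsilon_n)$.

$\bullet$ Suppose $p=p'$.
Then both slopes are zero, so the limit remains a witness with weight $0$ or $1$.
By regularity its two taps have the same kernel.
Translating this identity shows that $\tilde h_\alpha=\tilde h_{\alpha'}(\cdot+c)$ near $t$ for every $\tilde h\in V$.
The weight is thus immaterial, and we may take $\lambda_n=\lambda$.
The balance equation for $w_n$ now gives $\dot y_\alpha(t_n)=O(\varepsilon_n)$.
Since $\ddot y_\alpha(t)\ne0$, we get $t_n-t=O(\varepsilon_n)$.

In both cases $|t_n-t|+|\lambda_n-\lambda|=O(\varepsilon_n)$, which gives~\eqref{eq:move} with a fixed constant.
Both taps of $w_n$ have the value $G(y+h_n)$, so
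\[
G(y+h_n)=\lambda(y+h_n)_\alpha(t_n)+(1-\lambda)(y+h_n)_{\alpha'}(t_n+c).
\]
The terms in $y$ sum to $G(y)+O(\varepsilon_n^2)$, by Taylor's formula and balance.
The terms in $h_n$ sum to $\mu_y(h_n)+O(\varepsilon_n^2)$.
So~\eqref{eq:second} also holds with a fixed constant, a contradiction.
\qed
\end{proof}

We can now finish the proof of Thm.~\ref{thm:taps}.
Let $g_x$ be the common kernel given by Lemmas~\ref{lem:exist} and~\ref{lem:regular}.
The expansion is~\eqref{eq:second}.
Finally, $V\cap C^1$ is dense in $V$, and both $G$ and $\mu_y$ are $1$-Lipschitz.
So at a regular $y$, the derivative of $G$ in any direction $h\in V$ is $\mu_y(h)$. \qed

\section{The Transfer Function of a Formula}

\begin{definition}[Transfer function]
The \emph{transfer function} of $\varphi$ in a given model is $W(\omega)=\E|\hat g_x(\omega)|^2$.
\end{definition}
By~\eqref{eq:g}, we have $0\le W\le\Phi^2$ and
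\[
W(\omega)=\sum_{j,j'}\sum_{c\in\Delta}a_{jj'c}\,F_j(\omega)\overline{F_{j'}(\omega)}\,e^{ic\omega}.
\]
The finitely many real coefficients $a_{jj'c}$ are determined by the probabilities of the witness types and the first two moments of their weights.

\subsection{The Cost of Lost Energy}

The next theorem shows that $W(\omega)$ is the price of losing energy at frequency $\omega$.
We write $o_P(\sqrt\eta)$ for a random variable whose ratio to $\sqrt\eta$ tends to zero in probability.

\begin{theorem}[Cost of a front end]\label{thm:cost}
Fix a formula and a model.
Every front end satisfies $\err(D)\le\int WD\,d\omega$.
As $\eta=\eta(D)\to0$, uniformly over front ends,
\[
\err(D)=\int WD\,d\omega-o(\eta).
\]
Moreover,
\begin{equation}\label{eq:plug}
\rho(x)(0)-\rho(x_0+z)(0)=\zeta+o_P(\sqrt\eta),
\end{equation}
where $\zeta$ is centered normal given $z$, and $\E\zeta^2=\int WD\,d\omega+o(\eta)$.
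\end{theorem}

The theorem covers narrow notches, weak channel noise, and low-pass filters whose cut-off tends to infinity.
By~\eqref{eq:plug}, the ordinary monitor run on the Wiener estimate attains the optimal error, up to a term that is negligible in probability.

\begin{proof}
Write $y=Mx=y^z+h$, where $y^z=M(x_0+z)$ and $h=Me$.

\textbf{Upper bound.}
Apply (G3) conditionally on $z$.
By Thm.~\ref{thm:taps}, the derivative with respect to $\chi_n$ is almost surely $\langle g_x,e_n\rangle$.
So (G1) gives
\[
\err(D)\le\E\sum_n\langle g_x,e_n\rangle^2=\E\int|\hat g_x|^2D=\int WD .
\]

\textbf{Linearization.}
Take any sequence of front ends with $0<\eta\to0$.
For every $R$,
\[
\int(1+\omega^2)^4\Phi^2D\le(1+R^2)^4\eta+\int_{|\omega|>R}(1+\omega^2)^4\Phi^2S ,
\]
so the left-hand side tends to zero.
Cauchy--Schwarz then gives
\begin{equation}\label{eq:interp}
\int(1+\omega^2)^2\Phi^2D=o(\sqrt\eta).
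\end{equation}
By (G1), $\varepsilon=\|h\|_{C^1}$ satisfies $\varepsilon^2=o_P(\sqrt\eta)$.

Let $K$ be the least constant in Lemma~\ref{lem:stable} for $y$.
It is measurable, since the failure of that lemma for a given constant is a projection of a Borel set.
It is almost surely finite, and its law does not depend on $D$.
So with probability tending to one, the lemma applies to $y$ and the perturbation $-h$.

Choose a witness $w$ of $y^z$ as a Borel function of $y^z$.
Let $g$ be its kernel, and put $\zeta=\mu_w(h)$.
Then~\eqref{eq:second} and~\eqref{eq:move} give $|G(y)-G(y^z)-\zeta|\le2K\varepsilon^2$, which is~\eqref{eq:plug}.
Since $w$ is independent of $e$, the variable $\zeta$ is centered normal given $z$, with variance $\int|\hat g|^2D\le\eta$.

Apply~\eqref{eq:move} to the measurements of $\cos\omega t$ and $\sin\omega t$.
This yields
\[
|\hat g(\omega)-\hat g_x(\omega)|\le2K\varepsilon(1+|\omega|)\Phi(\omega).
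\]
By~\eqref{eq:interp}, the distance between $\hat g$ and $\hat g_x$ in $L^2(D\,d\omega)$ is $o_P(\sqrt\eta)$.
Both have norm at most $\sqrt\eta$.
Bounded convergence gives $\E\zeta^2=\int WD+o(\eta)$.

\textbf{Lower bound.}
By~\eqref{eq:plug}, $G(y)-\E[G(y)\mid z]=\zeta+b+o_P(\sqrt\eta)$, where $b$ is a function of $z$.
For fixed $R>0$, the function $u\mapsto\min(u^2,R)$ is bounded and Lipschitz.
Hence
\[
\frac{\err(D)}\eta\ \ge\ \E\min\Big(\frac{(\zeta+b)^2}\eta,R\Big)-o(1)
\ \ge\ \E\min\Big(\frac{\zeta^2}\eta,R\Big)-o(1)
\ \ge\ \frac{\E\zeta^2}\eta-\frac3R-o(1).
\]
The second step holds because shifting a centered normal variable cannot decrease the probability that its modulus exceeds a given value.
The third uses $\E\zeta^4\le3\eta^2$.
Letting $R\to\infty$ completes the proof.
\qed
\end{proof}

\subsection{Which Frequencies Can Be Discarded?}

We now consider all signals.
The worst-case effect of a perturbation $e$, and the \emph{worst-case gain}, are
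\[
\Gamma(e)=\sup_x\|\rho(x+e)-\rho(x)\|,\qquad\gamma(\omega)=\Gamma(t\mapsto\cos\omega t).
\]
A linear filter that removes $e$ maps $x$ and $x+e$ to the same output.
Every decoder behind it therefore has worst-case error at least $\Gamma(e)/2$.

One special relation between sensors needs a name.
We say that $f_j$ and $f_{j'}$ are \emph{coupled through} a kernel $v$ if
\begin{equation}\label{eq:coupled}
\pm F_j=(1+i\beta\omega)\,\hat v,\qquad\pm e^{ic\omega}F_{j'}=(1-i\beta'\omega)\,\hat v
\end{equation}
for some choice of signs and real $c,\beta,\beta'$ with $\beta\beta'>0$.
Such a $\hat v$ has the same real zeros as $F_j$, and rolls off faster by one power of $\omega$.

\begin{theorem}[Frequency content]\label{thm:which}
For every formula there is a finite set $\Kc$ of kernels with the following properties, where $\max\emptyset=0$.
\begin{enumerate}
\item[(a)] Each member of $\Kc$ is a sensor, or a kernel through which two sensors are coupled.
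If all sensors are averaging, each member is a sensor.
\item[(b)] There is $\kappa>0$ such that, for every signal $e$,
\[
\kappa\max_{g\in\Kc}\|g\star e\|\ \le\ \Gamma(e)\ \le\ \max_{g\in\Kc}\|g\star e\| .
\]
In particular $\kappa\max_{\Kc}|\hat g|\le\gamma\le\max_{\Kc}|\hat g|$.
\item[(c)] For every model there is $\kappa'>0$ such that $\kappa'\gamma^2\le W\le\gamma^2$ at all frequencies.
\end{enumerate}
\end{theorem}

Thus a frequency is irrelevant exactly when every sensor contributing to $\Kc$ rejects it, and the answer is the same on average as in the worst case.
A formula can ignore a sensor altogether, as $p_1\vee(p_1\wedge p_2)$ does.
But if the sensors are averaging, it cannot make the others roll off any faster.

\begin{proof}
\textbf{Construction.}
Fix a model, and choose a witness of $y=Mx$ as a Borel function of $y$.
Consider each type $(\alpha,\alpha',c)$ that is chosen with positive probability.
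Put $k=\sigma f_j$ and $k'=\sigma'f_{j'}(\cdot-c)$.
On this type, $g_x$ is a translate of $\lambda k+(1-\lambda)k'$.

$\bullet$ If $\lambda$ is not almost surely constant on the type, put $f_j$ and $f_{j'}$ into $\Kc$.

$\bullet$ If $\lambda=\lambda_0$ almost surely on the type, let $v=\lambda_0k+(1-\lambda_0)k'$.
If $v=0$, add nothing.
If $\lambda_0\in\{0,1\}$ or $k=k'$, then $v$ is a signed translate of a sensor, and we add that sensor.
Otherwise we add $v$.

\textbf{(a)}
In the last case the witness is balanced, since $k\ne k'$.
So the Gaussian process
\[
\big(y_\alpha(t)-y_{\alpha'}(t+c),\ \ \lambda_0\dot y_\alpha(t)+(1-\lambda_0)\dot y_{\alpha'}(t+c)\big)
\]
has a zero with positive probability.
Its covariance matrix does not depend on $t$, and by (G4) it must be singular.
The two components have frequency responses $\hat k-\hat k'$ and $i\omega\hat v$, neither of which vanishes identically.
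As $S>0$ almost everywhere, $\hat k-\hat k'=i\beta_0\omega\hat v$ for some real $\beta_0\ne0$.
Solving for $\hat k$ and $\hat k'$ gives~\eqref{eq:coupled}, with $\beta=(1-\lambda_0)\beta_0$ and $\beta'=\lambda_0\beta_0$.

Averaging sensors have entire transforms.
For them, \eqref{eq:coupled} would imply
\[
(1-i\beta'\omega)F_j(\omega)=\pm(1+i\beta\omega)e^{ic\omega}F_{j'}(\omega)\qquad\text{for all complex }\omega .
\]
At $\omega=i/\beta$ the right-hand side is zero, while the left-hand side is $(1+\beta'/\beta)\int f_j(s)e^{-s/\beta}ds>0$.
So averaging sensors are never coupled.

\textbf{(b), lower bound.}
By time invariance and the density of measurements in $V$,
\begin{equation}\label{eq:Gamma}
\Gamma(e)=\sup\big\{|G(y+h)-G(y)|:\ y\in V,\ h=M(e(\cdot+u)),\ u\in\R\big\}.
\end{equation}
At a regular $y$, homogeneity gives $G(ny+h)-G(ny)\to\mu_y(h)$ as $n\to\infty$.
Hence almost surely
\begin{equation}\label{eq:lower}
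\|g_x\star e\|\le\Gamma(e)\qquad\text{for all signals }e .
\end{equation}
A kernel added for a constant weight is a signed translate of such a $g_x$.
For a non-constant weight, \eqref{eq:lower} holds for $\lambda k+(1-\lambda)k'$ with two different values of $\lambda$.
Both $k$ and $k'$ are fixed linear combinations of these two kernels.
The lower bound follows.

\textbf{(b), upper bound.}
Consider all two-tap functionals $\mu$ whose kernel is zero or a convex combination of signed translates of members of $\Kc$.
Let $\nu(h)$ be the supremum of $|\mu(h)|$ over them.
This is a continuous seminorm on $V$, and $\nu(Me)\le\max_{\Kc}\|g\star e\|$.
By construction, almost surely $y$ is regular and $|\mu_y|\le\nu$ on $V$.

Let $h$ be a finite linear combination of the $Me_n$ associated with $\xi$.
By (G2) and Fubini's theorem, almost surely $y+uh$ has the same two properties for almost every $u$.
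Integrating the derivative of $G(y+uh)$ over $[0,1]$ gives
\[
|G(y+h)-G(y)|\le\nu(h).
\]
The law of $y$ has support $V$, and these $h$ are dense in $V$.
So the inequality extends by continuity to all $y,h\in V$.
Now use~\eqref{eq:Gamma}.

\textbf{(c)}
The bound $W\le\gamma^2$ follows from~\eqref{eq:lower}.
A type with constant weight contributes a positive multiple of $|\hat v|^2$ to $W$.
On a type with non-constant weight, the second-moment matrix of $(\lambda,1-\lambda)$ is positive definite.
That type contributes at least a positive multiple of $|F_j|^2+|F_{j'}|^2$.
Hence $W\ge\kappa'\max_{\Kc}|\hat g|^2\ge\kappa'\gamma^2$.
The model was arbitrary and $\gamma$ does not depend on it, so (c) holds for every model.
\qed
\end{proof}

\subsection{Why Do First-Order Responses Look Low-Pass?}

The GFRFs of a fitted Volterra series depend on the fit.
A Gaussian model provides a canonical choice, Wiener's orthogonal expansion.
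Writing $\xi(t)=\int e^{i\omega t}Z(d\omega)$, it reads
\[
\rho(x)(0)=H_0+\sum_{n\ge1}I_n(H_n).
\]
Here $I_n$ is the $n$-fold Wiener--It\^o integral with respect to $Z$, and the $H_n$ are symmetric.
The terms are orthogonal, and $\E|I_n(H)|^2=n!\int|H|^2S^{\otimes n}$ for symmetric $H$.

\begin{proposition}[Sum rule]\label{prop:sum}
In every model and for almost every $\omega$, we have $H_1(\omega)=\E\hat g_x(\omega)$ and
\[
\sum_{n\ge1}n\cdot n!\int|H_n(\omega,\omega_2,\dots,\omega_n)|^2\prod_{l=2}^nS(\omega_l)\,d\omega_l\ =\ W(\omega).
\]
\end{proposition}
\begin{proof}
A Lipschitz functional of $M\xi$ lies in the first Gaussian Sobolev space, and its gradient has coordinates $\partial/\partial\chi_n$~\cite[Ch.~5]{Bogachev}.
By Thm.~\ref{thm:taps} these coordinates are $\langle g_x,e_n\rangle=\int\hat g_x\overline{\psi_n}S$, so the gradient is $\hat g_x$.
The gradient can also be computed term by term~\cite[Prop.~1.2.7]{Nualart}, which gives
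\[
\hat g_x(\omega)=\sum_{n\ge1}n\,I_{n-1}\big(H_n(\omega,\cdot)\big).
\]
Take the mean and the mean square of both sides.
\qed
\end{proof}

For $\Once_I\,p$, the kernel is the sensor placed at a maximizing time $t$, as shown below.
Hence $H_1=F\cdot\E e^{i\omega t}$, while $W=|F|^2$.
When the maximizing time is spread over a long window, $H_1$ looks low-pass because random phases cancel.
Whatever weight it loses reappears in the higher orders.
In~\cite{BA}, lengthening the window was observed to make the fitted $H_1$ more low-pass and the fitted $H_2$ more high-pass.
The sum rule is an exact conservation law of this kind for the Wiener kernels.

\section{Applications: Attenuation and Filter Design}

\subsection{Formulas with One Sensor}

\begin{theorem}[3\,dB law]\label{thm:one}
Let all atoms of $\varphi$ use one sensor $f$, with response $F$.
\begin{enumerate}
\item[(a)] $\Gamma(e)=\|f\star e\|$ for every signal $e$. In particular $\gamma=|F|$.
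\item[(b)] In every model, $\kappa'|F|^2\le W\le|F|^2$ for some $\kappa'>0$, and
\[
W(\omega)=|F(\omega)|^2\Big(a_0+\sum_{c\in\Delta,\,c>0}a_c\cos c\omega\Big),\qquad a_0\ge\tfrac12\,\Prob\big(\rho(x)(0)\ne0\big).
\]
If $\varphi$ has no negation, then $a_0\ge\frac12$. The constant $\frac12$ cannot be increased.
\item[(c)] For $\Once_I\,p$ and $\Hist_I\,p$, we have $W=|F|^2$ in every model and for every window $I$.
\end{enumerate}
\end{theorem}
The number $a_0$ is the mean over frequency of the factor contributed by the logic.
Without negation, no depth of nesting and no length of window can push it below one half.

\begin{proof}
\textbf{(a)}
The upper bound is the Lipschitz property.
For the lower bound, note first that $V=C^0$.
Indeed, a measure on $J$ that annihilates $V$ has an entire transform which vanishes wherever $F\ne0$, so it is zero.

Let $U$ be the open convex set of $y\in C^1$ with $y>0$ and $\dot y>0$.
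For such $y$, two taps with equal values have the same sign $\sigma$, and hence non-zero slopes of the same sign.
So no witness is balanced.
Lemma~\ref{lem:exist} gives $G(y)=\sigma y(-c)$ for some sign $\sigma$ and some $c\in\Theta$.
Different pairs $(\sigma,c)$ give different values, so by continuity the pair is constant on $U$.

Therefore $G(ny+h)-G(ny)\to\sigma h(-c)$ for $y\in U$ and $h\in C^1$.
By density this holds for all $h\in C^0$.
Now apply~\eqref{eq:Gamma}.

\textbf{(b)}
The two bounds on $W$ follow from (a) and Thm.~\ref{thm:which}(c).
By~\eqref{eq:g},
\[
W(\omega)=|F(\omega)|^2\ \E\big[\lambda^2+(1-\lambda)^2+2\sigma\sigma'\lambda(1-\lambda)\cos c\omega\big].
\]
A witness with $c\ne0$ contributes $\lambda^2+(1-\lambda)^2\ge\frac12$ to $a_0$.
A witness with $c=0$ contributes $(\lambda\sigma+(1-\lambda)\sigma')^2$.
This equals $1$ unless $\sigma\ne\sigma'$, and that case forces $G(y)=0$.
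Without negation, $G(y+u)=G(y)+u$ for constants $u$.
Then $\lambda\sigma+(1-\lambda)\sigma'=\mu_y(1)=1$, so every witness contributes at least $\frac12$.

For sharpness, take $\Once_{[0,2]}\Hist_{[0,2]}p$ and a sensor with $F(1)\ne0$.
Choose $x_0$ with $Mx_0(t)=\cos(t+2)$, and use the model $x_0+\varepsilon\xi$.
Here $\Theta=\{0,2,4\}$ and $G(Mx_0)=\cos1$.
Since $-\cos2<\cos1$, the only taps with this value are the positive literal at $-3$ and at $-1$.
Their slopes are $\pm\sin1$.
So every witness of $Mx_0$ has $|c|=2$ and $\lambda=\frac12$.
As $\varepsilon\to0$, witnesses of $M(x_0+\varepsilon\xi)$ accumulate only at witnesses of $Mx_0$.
Bounded convergence gives $W\to|F|^2\cos^2\omega$ and $a_0\to\frac12$.
This also shows that one tap would not suffice in Thm.~\ref{thm:taps}.

\textbf{(c)}
A maximizer or minimizer of $y$ on $-I$ is an endpoint or a critical point.
It gives a pinned or a balanced witness with two equal taps.
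By regularity, $g_x$ is a translate of $f$.
\qed
\end{proof}

\subsection{Optimal Monitoring-Safe Filters}

We consider two budgets.
The \emph{bandwidth} of an ideal filter $D=S\mathbf 1_B$ is the measure of its pass band $\R\setminus B$.
The \emph{rate} of a front end is its Gaussian information rate $\frac1{4\pi}\int\log(S/D)\,d\omega$.

\begin{corollary}\label{cor:design}
Fix a model, and suppose that $\varphi$ has one sensor or, more generally, that $W\ge\kappa\Phi^2$ for some $\kappa>0$.
\begin{enumerate}
\item[(a)] There is $\kappa_1>0$ such that $\kappa_1\eta(D)\le\err(D)\le\eta(D)$ for all front ends.
\item[(b)] The ideal filter with pass band $\{WS>\theta\}$ minimizes $\err$ among ideal filters of no greater bandwidth, up to a factor $1+o(1)$ as $\theta\to0$.
\item[(c)] The front end $D=\min(S,\theta/W)$ minimizes $\err$ among front ends of no greater rate, up to a factor $1+o(1)$ as $\theta\to0$.
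\end{enumerate}
\end{corollary}
By Thm.~\ref{thm:which}, the hypothesis also holds whenever every sensor belongs to $\Kc$.

\begin{proof}
By Thm.~\ref{thm:cost}, $\err\le\eta$ always, and $\err(D)/\int WD\to1$ as $\eta\to0$.
So there is $\eta_0>0$ such that $\err\ge\kappa\eta/2$ whenever $\eta\le\eta_0$.
Also $\err(uD)\le\err(D)$ for $u\in[0,1]$, because revealing an independent part of $e$ can only help the decoder.
Hence $\err\ge\kappa\eta_0/2$ whenever $\eta\ge\eta_0$.
Since $\eta(D)\le\eta(S)$, this proves (a).

Let $D_\theta$ be the front end in (b) or (c).
Its budget is finite because $WS$ is integrable.
At each frequency it minimizes $WD+\theta\mathbf 1_{\R\setminus B}$ in case (b), and $WD+\theta\log(S/D)$ in case (c).
So it minimizes $\int WD$ within its budget.
The minimum $m_\theta$ satisfies
\[
\err(D_\theta)\le m_\theta\le\int\min(WS,\theta)\,d\omega\to0 .
\]
A competitor with $\err(D)\le m_\theta$ has $\eta(D)\le m_\theta/\kappa_1\to0$ by (a).
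For it, $\err(D)\ge(1-o(1))\int WD\ge(1-o(1))\,m_\theta$.
\qed
\end{proof}

For example, an ideal low-pass filter with cut-off $\Omega$ in front of $\Once_I\,p$ has error at most $\int_{|\omega|>\Omega}|F|^2S\,d\omega$, whatever the window.
For each fixed window, this bound is asymptotically exact as $\Omega\to\infty$.

\section{Conclusions}

For the Gaussian models considered here, a robustness monitor is locally a filter with at most two taps.
Its mean squared response bounds the cost of lost energy and gives that cost exactly to first order.
The same structure determines which frequencies a formula can ignore on arbitrary signals.
With averaging sensors, any roll-off comes from the sensors and none from the temporal operators.

Three questions remain open.
We have not quantified how the constants and the $o(\eta)$ term depend on the window lengths.
We have not converted robustness error into a sharp probability of a wrong Boolean verdict.
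Finally, our optimality results concern linear front ends, and a non-linear encoder might do better by transmitting only what happens near the taps.

\end{document}
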